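\documentclass[10pt,a4paper]{article}
\usepackage[hscale=0.7,scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{COR}{Corollary}
\newtheorem{PRO}{Proposition}
\theoremstyle{remark}
\newtheorem{EXA}{Example}

\newcommand{\CCC}{\mathcal{C}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\QQQ}{\mathcal{Q}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\ADM}{{\mathrm{adm}}}
\newcommand{\COM}{{\mathrm{com}}}
\newcommand{\PRF}{{\mathrm{prf}}}
\newcommand{\SEM}{{\mathrm{sem}}}
\newcommand{\STB}{{\mathrm{stb}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{How Far Can a Tractable Fragment of\\ Abstract Argumentation Be Augmented?}
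\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordyniak and Szeider showed that acceptance in abstract argumentation stays polynomial at every fixed deletion distance from the acyclic frameworks, whereas it is hard at distance~1 from the bipartite ones. We ask what lies between these extremes: at which distance can a class of frameworks first become intractable? Assuming $\PT\neq\NP$, we determine all possible values for credulous and skeptical acceptance under the admissible, complete, preferred, semi-stable and stable semantics.

For the problems on the first level of the polynomial hierarchy the distances collapse. For every class of frameworks, a polynomial-time algorithm for distance~2 yields one for each fixed distance. For credulous stable acceptance distance~1 suffices.

For the three problems on the second level there is no such collapse. For each of them and every $d\geq1$ we construct a hereditary, efficiently recognizable class for which the problem is polynomial at distance $d-1$ and (co)NP-hard at distance~$d$.
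\end{abstract}

\section{Introduction}

In the argumentation frameworks of \citet{Dung95}, a directed graph records which arguments attack which, and a semantics selects sets of arguments called extensions. Deciding whether an argument lies in some extension (Credulous Acceptance) or in all of them (Skeptical Acceptance) is hard for most semantics \citep{DT96,DB02,DW10}. It becomes easy on certain classes, such as the acyclic and the bipartite frameworks \citep{Dung95,Dunne07}.

\citet{OS11} proposed to \emph{augment} such a class by admitting frameworks that enter it after the deletion of a few arguments; see also \citep{DOS12}. They examined four classes and met two kinds of behavior. Acceptance is polynomial at every fixed distance from the acyclic frameworks and from those without even cycles. It is hard at distance~1 from the bipartite and from the symmetric frameworks. Later work located second-level hardness at small distances from particular classes \citep{Dvorak12,DJWW14} and combined the distance with treewidth \citep{DHKSSW22}.

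These results treat one class at a time, and they leave open whether the all-or-nothing pattern is a law. Can a class tolerate ten extra arguments but not eleven? Or is there a distance beyond which nothing can go wrong? To our knowledge this question has not been studied. We call the least distance at which a problem ceases to be polynomial the \emph{threshold} of the class, and we determine which thresholds exist.

\subsection{Results}

Table~\ref{tab:main} gives the answer. It depends on the level of the polynomial hierarchy on which the unrestricted problem lies.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
semantics & credulous & skeptical\\ \hline
admissible, complete & $0,1,2,\infty$ & $\infty$\\
stable & $0,1,\infty$ & $0,1,2,\infty$\\
preferred & $0,1,2,\infty$ & $0,1,2,3,\dots,\infty$\\
semi-stable & $0,1,2,3,\dots,\infty$ & $0,1,2,3,\dots,\infty$
\end{tabular}
\caption{The possible thresholds if $\PT\neq\NP$. No class has a threshold that is not listed. Every listed value is attained by a hereditary class that can be recognized in polynomial time.}
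\label{tab:main}
\end{table}

On the first level we prove a \emph{collapse} (Theorem~\ref{the:collapse}). A polynomial-time algorithm for distance~2 can be turned into one that runs in time $n^{O(k)}$ at distance~$k$. This needs no assumption on the class, and the arguments to be deleted need not be known. For a hereditary class, it follows that an augmentation exists exactly if one constrained problem is polynomial on the class itself (Corollary~\ref{cor:criterion}). Under standard assumptions, neither the constants in the table nor the linear growth of the exponent can be improved (Theorem~\ref{the:tight} and Proposition~\ref{pro:w1}).

On the second level we prove that the distances form an \emph{infinite hierarchy} (Theorem~\ref{the:hierarchy}). Intractability can first appear arbitrarily far from a class. Such late intractability is limited, however. If the class can be recognized in polynomial time and the problem is polynomial at distance~4, then it stays in NP or coNP at every fixed distance (Theorem~\ref{the:second}).

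The closest precedent that we know outside argumentation is due to \citet{Cai03}. He showed that vertex coloring is polynomial at deletion distance~1 from the bipartite graphs and NP-complete at distance~2.

\section{Preliminaries}

An \emph{argumentation framework} (AF) is a finite directed graph $F=(X,A)$, possibly with loops. Its vertices are \emph{arguments}, its arcs are \emph{attacks}, and $n=|X|$. We write $F[Y]$ for the AF induced by $Y$, and $F-Y$ for $F[X\setminus Y]$. A set attacks, or is attacked, if one of its members does, or is. We write $\att(S)$ for the set of arguments attacked by $S$. The \emph{range} of $S$ is $S^+=S\cup\att(S)$.

A set $S$ is \emph{conflict-free} if $S\cap\att(S)=\emptyset$. It \emph{defends} $x$ if it attacks every attacker of~$x$. A conflict-free set that defends all its members is \emph{admissible} ($\ADM$). An admissible set is
\begin{itemize}
\item \emph{complete} ($\COM$) if it contains every argument it defends;
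\item \emph{preferred} ($\PRF$) if no admissible set properly contains it;
\item \emph{semi-stable} ($\SEM$) if its range is not properly contained in that of an admissible set;
\item \emph{stable} ($\STB$) if its range is $X$.
\end{itemize}
Semi-stable extensions are preferred, and preferred extensions are complete.

Given $F$ and $x\in X$, the problem $\CA_\sigma$ asks whether some $\sigma$-extension contains $x$, and $\SA_\sigma$ asks whether all do. The problems $\CA_\ADM$, $\CA_\COM$ and $\CA_\PRF$ coincide, so we only mention the first. It is NP-complete, as is $\CA_\STB$, and $\SA_\STB$ is coNP-complete. The problems $\SA_\PRF$, $\CA_\SEM$ and $\SA_\SEM$ are complete for classes on the second level \citep{DT96,DB02,DW10}. Finally, $\SA_\ADM$ and $\SA_\COM$ are polynomial on all AFs.

\subsection{Backdoors and Thresholds}

Let $\CCC$ be a class of AFs. As in \citep{OS11}, a \emph{$\CCC$-backdoor} of $F$ is a set $B$ with $F-B\in\CCC$, and $\dist_\CCC(F)$ is the least size of one.

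A problem is \emph{tractable at distance $k$} from $\CCC$ if some polynomial-time algorithm answers it correctly whenever $\dist_\CCC(F)\leq k$. The algorithm is not given a backdoor, and its answers on other inputs are arbitrary. Hardness at distance $k$ refers to the same set of instances. The \emph{threshold} of $\CCC$ for the problem is the least $k$ at which the problem is not tractable, or $\infty$ if there is none.

A class is \emph{hereditary} if it is closed under deleting arguments. A \emph{fragment} is a hereditary class that can be recognized in polynomial time. If $\CCC$ is a fragment, then so is its \emph{shift} $\CCC'=\{F\mid \dist_\CCC(F)\leq1\}$. We have $\dist_{\CCC'}(F)\leq k$ if and only if $\dist_\CCC(F)\leq k+1$. Thus shifting lowers a finite positive threshold by one.

\section{Collapse Results}

\begin{THE}\label{the:collapse}
Let $\CCC$ be any class of AFs. Suppose that $\Pi=\CA_\STB$ is tractable at distance~$1$ from $\CCC$, or that $\Pi\in\{\CA_\ADM,\SA_\STB\}$ is tractable at distance~$2$ from $\CCC$. Then for every $k$, the problem $\Pi$ can be solved in time $n^{2k+O(1)}$ on AFs with $\dist_\CCC(F)\leq k$. If a $\CCC$-backdoor of size $k$ is given, time $n^{k+O(1)}$ suffices.
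\end{THE}

\begin{THE}\label{the:second}
Let $\CCC$ be a class of AFs that can be recognized in polynomial time.
(1)~If $\SA_\PRF$ is tractable at distance~$3$ from $\CCC$, then it is in $\coNP$ at every fixed distance.
(2)~If $\CA_\SEM$ or $\SA_\SEM$ is tractable at distance~$4$ from $\CCC$, then at every fixed distance $\CA_\SEM$ is in $\NP$ and $\SA_\SEM$ is in $\coNP$.
\end{THE}

Both proofs replace an arbitrary backdoor by two arguments. \citet{OS11} guess for each backdoor argument whether it is accepted, attacked or undecided. We also guess one accepted attacker for each attacked argument. The accepted arguments can then be merged into one, and so can the undecided ones. Representing undecided arguments by a self-attack is familiar from splitting \citep{Baumann11}.

\subsection{Merging a Backdoor}

Fix $F=(X,A)$ and $B\subseteq X$, and put $Y=X\setminus B$ and $G=F-B$. An admissible set $S$ \emph{fits} a set $I$ if $S\cap B\subseteq I\subseteq S$ and $I$ attacks every argument of $B$ that attacks $S$. In that case $S$ also fits every set between $I$ and $S$.

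\begin{LEM}\label{lem:seed}
Let $S$ be admissible and $I_0\subseteq S$. Then $S$ fits a set $I\supseteq I_0$ with $|I\setminus I_0|\leq|B|$ and $I^+\cap B=S^+\cap B$.
\end{LEM}
\begin{proof}
For each $b\in S^+\cap B$, add $b$ to $I_0$ if $b\in S$, and otherwise add one member of $S$ that attacks~$b$. Since $S$ attacks all its attackers, it fits the resulting set.
\end{proof}

For a conflict-free set $I\subseteq X$, we obtain $F_I$ from $G$ by adding two new arguments $a,u$ and the following attacks.
\begin{itemize}
\item $a$ attacks all of $I^+\cap Y$, and every argument of $Y$ that attacks $I$ in $F$ attacks $a$.
\item $u$ attacks itself and every argument of $Y$ that is attacked by $B\setminus I^+$ in $F$. It attacks $a$ if $B\setminus I^+$ attacks $I$.
\end{itemize}
The members of $I\cap Y$ remain present, with $a$ attacking them and taking over their role. Hence $F_I-\{a,u\}=G$, which is why we need no closure property of $\CCC$.

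\begin{LEM}\label{lem:merge}
The map $S\mapsto(S\setminus I)\cup\{a\}$ is a bijection from the admissible sets of $F$ that fit $I$ to the admissible sets of $F_I$ that contain $a$. It preserves the part of the range that lies in $Y$. If $B\subseteq I^+$, it maps the stable extensions of $F$ that contain $I$ onto the stable extensions of $F_I-u$ that contain $a$.
\end{LEM}
\begin{proof}
The sets on the two sides have the forms $S=R\cup I$ and $S'=R\cup\{a\}$ with $R\subseteq Y\setminus I^+$. For any such $R$, each of $S$ and $S'$ is conflict-free exactly if $R$ is conflict-free and does not attack $I$. Assume this.

Both ranges meet $Y$ in $(R^+\cup I^+)\cap Y$, and both sets have the same attackers in $Y$. These attackers lie outside $S$. So $S$ attacks all of them if and only if $S'$ does.

The only attacker of $u$ is $u$. Thus the remaining condition for $S'$ to be admissible is that $u$ does not attack $S'$. Equivalently, all attackers of $S$ in $B$ lie in $I^+$, and hence in $\att(I)$. This is the remaining condition for $S$ to be admissible and to fit $I$.

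If $B\subseteq I^+$, then $u$ attacks only itself and every admissible superset of $I$ fits $I$. On both sides, stability then means that the range contains $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:collapse}]
For $\CA_\ADM$, call a conflict-free set $I$ \emph{extendable} if an admissible set fits it. For the stable problems, call it extendable if $B\subseteq I^+$ and a stable extension contains it.

Suppose that $B$ is a $\CCC$-backdoor of size at most $k$. By Lemma~\ref{lem:merge}, one call to the assumed algorithm decides extendability. For $\CA_\ADM$ we query $a$ in $F_I$, and for $\CA_\STB$ we query $a$ in $F_I-u$. For $\SA_\STB$ we add to $F_I-u$ an argument $z$ attacked only by $a$ and query $z$; a stable extension omits $z$ exactly if it contains $a$. These AFs have distance at most $2$, $1$ and $2$ from $\CCC$, respectively.

By Lemma~\ref{lem:seed}, $x$ is credulously accepted if and only if some extendable set of size at most $k+1$ contains $x$. Similarly, some stable extension omits $x$ if and only if some extendable set of size at most $k+1$ attacks $x$. Trying all these sets takes time $n^{k+O(1)}$.

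If no backdoor is given, we try every $B$ of size at most $k$ and every initial set $I$ as above. We add arguments to $I$ one at a time, as long as the algorithm declares some enlarged set extendable. We then test directly whether the final set is admissible (stable). For a true backdoor and an extendable initial set, the final set is maximal among the extendable sets, so it equals the admissible (stable) set that fits it. For any other choice the direct test prevents a false witness. The total time is $n^{2k+O(1)}$.
\end{proof}

\begin{COR}\label{cor:criterion}
Let $\CCC$ be hereditary.
\begin{enumerate}
\item[(1)] Its threshold for $\CA_\ADM$ is $\infty$ if and only if the following is polynomial: given $H\in\CCC$ and sets $Z,U$, decide whether an admissible set of $H$ attacks all of $Z$ and is disjoint from $U$.
\item[(2)] Its threshold for $\CA_\STB$ is $\infty$ if and only if the following is polynomial: given $H\in\CCC$ and a set $Z$, decide whether a stable extension of $H$ is disjoint from $Z$. The same holds for $\SA_\STB$.
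\end{enumerate}
\end{COR}
\begin{proof}
Let $H=G-I^+$. Let $Z$ consist of the attackers of $a$ in $H$, and $U$ of the arguments of $H$ attacked by $u$. If $u$ attacks $a$, no admissible set of $F_I$ contains $a$. Otherwise those that do are the sets $R\cup\{a\}$ with $R$ as in~(1). The stable extensions of $F_I-u$ containing $a$ are the sets $R\cup\{a\}$ with $R$ as in~(2). So the two problems decide extendability, and the preceding proof applies.

Conversely, add to $H$ an argument $a$ attacked by all of $Z$, and query $a$. For (1), also add a self-attacking argument that attacks all of $U$. For $\SA_\STB$, add and query $z$ as before.
\end{proof}

\begin{EXA}
Take a simple graph in which each vertex strictly ranks its incident edges. Let the edges be the arguments, and let $e$ attack $f$ if a common end prefers $e$. The stable extensions are the stable matchings, as \citet{Dung95} observed for stable marriage. These AFs form a hereditary class and can have exponentially many stable extensions. Apart from components of bounded size, the graph is determined by the AF and can be computed from it \citep{Roussopoulos73}. One can decide in polynomial time whether a stable matching avoids a given set of edges \citep{FIM07}. Hence $\CA_\STB$ and $\SA_\STB$ are tractable at every fixed distance from this class. \qed
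\end{EXA}

\subsection{The Second Level}

\begin{proof}[Proof of Theorem~\ref{the:second}]
Fix $k$ and find a backdoor $B$ of size at most $k$ by exhaustive search. It suffices to test in polynomial time whether a given admissible set $S$ is preferred, respectively semi-stable.

(1) We must decide for each $y\notin S$ whether $S\cup\{y\}$ has an admissible superset. By Lemmas~\ref{lem:seed} and~\ref{lem:merge}, this reduces to polynomially many instances $(F_I,a)$ of $\CA_\ADM$. Add to $F_I$ an argument $z$ in mutual attack with $a$. The admissible sets containing $a$ do not change. If there is one, some preferred extension omits $z$. If there is none, $z$ can be added to every admissible set. So one query to $\SA_\PRF$ at distance~3 decides the instance.

(2) We must decide for each $y\notin S^+$ whether the range of some admissible set contains $M=S^+\cup\{y\}$. By the same lemmas, it suffices to try all conflict-free $I$ with $|I|\leq k$ and $M\cap B\subseteq I^+$, and to ask:
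\begin{center}
$(*)$\quad does $F_I$ have an admissible set $T$ with $a\in T$ and $M\cap Y\subseteq T^+$?
\end{center}
Add two arguments $z,v$ to $F_I$. Let $a$ attack both, let $z$ attack $a$ and all of $M\cap Y$, and let $v$ attack itself and all of $Y$. Because of $v$, the admissible sets are now $\emptyset$, $\{z\}$, and the admissible sets $T$ of $F_I$ that contain $a$. The range of $\{z\}$ is $\{a,z\}\cup(M\cap Y)$. The range of such a $T$ is $\{a,z,v\}\cup(T^+\cap Y)$.

Thus $(*)$ fails exactly if $\{z\}$ is semi-stable. This is equivalent to $z$ being credulously accepted, and also to $a$ not being skeptically accepted. The new AF has distance at most~4 from $\CCC$.
\end{proof}

\section{Hierarchy Results}

Theorem~\ref{the:second} only places the second-level problems in NP or coNP. We now show that, unless $\PT=\NP$, no fixed distance can guarantee their tractability at all distances.

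\begin{THE}\label{the:hierarchy}
For every $r\geq4$ there is a fragment $\KKK_r$ with the following properties.
\begin{enumerate}
\item[(1)] $\SA_\PRF$ is tractable at distance $r-1$ and $\coNP$-hard at distance $r$ from $\KKK_r$.
\item[(2)] $\CA_\SEM$ and $\SA_\SEM$ are tractable at distance $r-3$ from $\KKK_r$. At distance $r-2$ they are $\NP$-hard and $\coNP$-hard, respectively.
\end{enumerate}
Consequently, by shifting, for each of these problems and every $d\geq1$ there is a fragment from which the problem is tractable at distance $d-1$ and (co)NP-hard at distance $d$.
\end{THE}

The idea is to join small gadgets by columns of $r$ arguments each. The pattern of these connections can encode a formula. To make use of the pattern, a backdoor must force a set that competes with a given extension to run through an entire column, and this costs about one argument per layer. With fewer arguments the competitor can change columns on the way, so it no longer matters which gadgets are joined.

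\subsection{The Fragments}

An AF belongs to $\KKK_r$ if it has a \emph{layout}. This is a partition of its arguments into a set $L$ and further sets, called \emph{gadgets}, with the following properties.
\begin{enumerate}
\item[(K1)] The arguments of $L$ are identified with distinct pairs $(i,j)$, where $i\in\{1,\dots,r\}$ is the \emph{layer} and $j\in\mathbb{N}$ is the \emph{column}. The argument $(i,j)$ attacks $(i',j')$ if and only if $|i-i'|\leq1$ and $j\neq j'$.
\item[(K2)] Each gadget has at most six arguments, is not attacked from outside itself, and is designated as \emph{left} or \emph{right}.
\item[(K3)] The attacks from gadgets to $L$ form a matching. Each starts at a self-attacking argument, called a \emph{port}. It ends in layer~$1$ if its gadget is left, and in layer~$r$ if its gadget is right.
\end{enumerate}
A column is \emph{full} if it has an argument in every layer. Attacks within $L$ are mutual. A conflict-free set has at most one member in each layer, and members in consecutive layers share their column. So if it meets every layer, its part in $L$ is a full column.

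\begin{LEM}\label{lem:recognize}
For fixed $r\geq4$ the class $\KKK_r$ is a fragment, and a layout can be found in polynomial time.
\end{LEM}
\begin{proof}
Conditions (K1)--(K3) survive deletions. Splitting a column at a missing layer changes no attack. So we may look for a layout in which every column occupies an interval of layers and the gadgets are the weak components of $F-L$.

Guess one entire column through each nonempty layer, together with the positions of its arguments. These are at most $r^2$ arguments. For any other argument $y$, let $P(y)$ be the set of layers containing a guessed attacker of $y$. If $y$ lies in a gadget, then $P(y)=\emptyset$. If $y$ lies in layer $i$, then $P(y)$ consists of the nonempty layers among $i-1,i,i+1$. This determines $L$. It also determines the layer of $y$, except within a pair of consecutive nonempty layers that have no other nonempty neighboring layer.

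Within such a pair, the remaining columns are the nonadjacent pairs of arguments and the leftover single arguments. In each of them the two layers can be exchanged without changing the attacks in $L$. At most one of the layers $1,r$ belongs to the pair. We orient each column so that an argument attacked from outside $L$ lies in that layer, and arbitrarily if it has no such argument.

Finally, we form the columns by linking nonadjacent arguments of consecutive layers, and check (K1)--(K3).
\end{proof}

\subsection{Hardness at the Threshold}

\begin{LEM}\label{lem:hard}
The hardness statements in Theorem~\ref{the:hierarchy}(1) and~(2) hold.
\end{LEM}
\begin{proof}
Satisfiability is NP-complete for CNF formulas $\varphi$ with at most three literals per clause and at most three occurrences per variable \citep{Tovey84}. We may assume that every variable occurs with both signs, and that $\varphi$ and its clauses are nonempty.

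For each occurrence $j$ of a literal, take a full column $j$, a left port attacking $(1,j)$, and a right port attacking $(r,j)$. The left gadget of a variable consists of its two literals, in mutual attack, and the left ports of its occurrences. The left port of an occurrence of $\ell$ is attacked by the complement of $\ell$. The right gadget of a clause consists of the right ports of its occurrences and one \emph{selector} for each occurrence. Its selectors attack each other, and each attacks the right port of its own occurrence. Add a gadget consisting of one argument $z$. This AF lies in $\KKK_r$.

A \emph{selection} $s$ consists of one literal per variable and one selector per clause. A column is \emph{open} for $s$ if $s$ attacks both of its ports, that is, if the occurrence is selected but false. Thus $\varphi$ is satisfiable if and only if some selection has no open column. In both constructions below, literals and selectors defend themselves, so every preferred extension contains exactly one selection.

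\emph{Preferred semantics.} Add self-attacking arguments $o_1,\dots,o_r$. Each $o_i$ attacks all of $L$ and is attacked by all of layer $i$. Also, $o_1$ attacks $z$.

An admissible set that meets $L$ must attack every $o_i$. Hence it contains a full column and attacks both of its ports. An admissible set defends $z$ exactly if it meets $L$. Moreover, a selection together with an open column is admissible. So if $s$ has no open column, then $s$ itself is preferred. Otherwise every preferred extension containing $s$ meets $L$ and contains $z$. Hence $z$ is skeptically accepted if and only if $\varphi$ is unsatisfiable.

\emph{Semi-stable semantics.} Add only $o_2,\dots,o_{r-1}$, joined to $L$ as before. All of them except $o_2$ attack themselves, and $o_2$ attacks $z$. A preferred extension containing $s$ either equals $s\cup\{o_2\}$, or contains $z$ and $(2,j),\dots,(r-1,j)$ for some $j$.

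We claim that $s\cup\{o_2\}$ is semi-stable exactly if $s$ has no open column. Its range is $s^+\cup L\cup\{o_2,z\}$. If a column is open, then $s$, this column and $z$ form an admissible set whose range contains this one and also $o_3$.

Conversely, let $T$ be admissible with a strictly larger range. We may take $T$ to be preferred. Every member of $s$ attacks a port whose only other attacker is the port itself, so $s\subseteq T$. (This use of self-attacking markers follows \citet{DW10}.) Hence $T$ contains $(2,j),\dots,(r-1,j)$ for some $j$. Then $T$ cannot attack $(1,j)$ or $(r,j)$. As $L\subseteq T^+$, it contains both, and column $j$ is open. This proves the claim.

Therefore $\varphi$ is satisfiable if and only if $o_2$ is credulously accepted, and if and only if $z$ is not skeptically accepted.
\end{proof}

\subsection{Tractability Below the Threshold}

Fix $r\geq4$ and $\sigma\in\{\PRF,\SEM\}$. Let $(F,x)$ be an instance with a $\KKK_r$-backdoor $B$, where
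\[
|B|\leq r-1 \ \text{ if } \sigma=\PRF, \qquad |B|\leq r-3 \ \text{ if } \sigma=\SEM.
\]
Fix a layout of $F-B$. Put $\val{S}=S$ if $\sigma=\PRF$, and $\val{S}=S^+$ if $\sigma=\SEM$. An admissible set $T$ \emph{improves} $S$ if $\val{S}\subsetneq\val{T}$. The $\sigma$-extensions are the admissible sets that cannot be improved.

The precise bound on $|B|$ is needed for the next lemma.

\begin{LEM}\label{lem:redundant}
Let $T$ be an admissible set that contains a full column. Some member of the column can be removed without changing the set of arguments that the column attacks. In particular, $T$ stays admissible. If $\sigma=\SEM$, this member can be chosen in one of the layers $2,\dots,r-1$.
\end{LEM}
\begin{proof}
For each argument of $B$ attacked by the column, mark one attacker in the column. By the bound on $|B|$, there is an unmarked member in a permitted layer. Without it, the column still has a member in or next to every layer. So it still attacks all arguments of all other columns. It attacks no gadget and none of its own members.
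\end{proof}

For a gadget $g$, let $L(g)$ be the union of the columns attacked by $g$. These sets are disjoint for distinct gadgets on the same side. Two gadgets $g,h$ have the same \emph{type} if they are on the same side and there is an isomorphism from $F[B\cup g\cup L(g)]$ to $F[B\cup h\cup L(h)]$ that fixes $B$ pointwise, maps $g$ to $h$, maps columns to columns, and preserves layers.

The number of types is bounded in terms of $r$. For each gadget we fix such an isomorphism to a representative of its type. This lets us speak of counterparts and copies among gadgets of one type. The \emph{state} of $g$ in a set $T$ is $T\cap g$, viewed as a subset of the representative.

We shall repeatedly use two facts. An argument of a gadget $g$ is attacked only from $g\cup B$. A member of a conflict-free set that lies in a gadget is not a port, so it attacks nothing in $L$.

For a set $W$ of gadgets, let $X_W=B\cup L\cup\bigcup W$. We say that $W$ \emph{supports} an admissible set $T$ if
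\begin{itemize}
\item $W$ contains every gadget that attacks $T\cap L$, and
\item every argument of $B$ attacked by $T$ is attacked by $T\cap X_W$.
\end{itemize}
Every admissible set is supported by a set of at most $|B|+2$ gadgets. If $T$ improves $S$, one more gadget ensures that $\val{T}\setminus\val{S}$ meets $X_W$. Accordingly, we call $(T,W)$ a \emph{certificate against $S$} if $T$ improves $S$, $W$ supports $T$, $|W|\leq r+2$, and $\val{T}\setminus\val{S}$ meets $X_W$. An admissible set is a $\sigma$-extension exactly if there is no certificate against it.

\begin{LEM}\label{lem:copy}
Let $W$ support an admissible set $T$. For each gadget $g\notin W$, let $c(g)\in W$ be a gadget of the same type. Obtain $T^c$ from $T$ by giving each $g\notin W$ the state of $c(g)$. Then $T^c$ is admissible, $\val{T^c}$ agrees with $\val{T}$ on $X_W$, and $\val{T^c}\cap g$ is the copy of $\val{T}\cap c(g)$ for each $g\notin W$.
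\end{LEM}
\begin{proof}
The sets $T$ and $T^c$ attack the same arguments of $B$: none is lost because $W$ supports $T$, and a copied state attacks the same arguments of $B$ as its original. By the two facts above, $\att(T^c)$ therefore agrees with $\att(T)$ on $X_W$, and on $g\notin W$ it is the copy of $\att(T)\cap c(g)$. The corresponding statements hold for $T^c$ and $T$ by definition. This gives the claims about $\val{T^c}$ and shows that $T^c$ is conflict-free.

Consider an attack on $T^c$. If both ends lie in $X_W$, it is an attack on $T$. Otherwise both ends lie in $g\cup B$ for some $g\notin W$, since such a gadget does not attack $T\cap L$. It is then the copy of an attack on $T$ within $c(g)\cup B$. In both cases the attacker lies in $\att(T^c)$.
\end{proof}

The main step is to show that almost all gadgets of a type can be put into the same state.

\begin{LEM}\label{lem:normal}
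There is a constant $\kappa$, depending only on $r$, with the following property. For every $\sigma$-extension $S$ there are a $\sigma$-extension $S'$ and a set $K$ of at most $\kappa$ gadgets such that $S'\cap\{x\}=S\cap\{x\}$, and any two gadgets outside $K$ of the same type have the same state in $S'$.
\end{LEM}
\begin{proof}
Call a gadget $g$ \emph{special} if $x\in g$ or $L(g)$ meets $S$. There are at most $2r+1$ special gadgets. Divide the others into \emph{groups} according to their type and their state in $S$. Let $K$ consist of the special gadgets and of $2r+3$ members of each group, or the whole group if it is smaller. Then $|K|$ is bounded in terms of $r$, and $K$ supports $S$.

For each type that occurs outside $K$, choose a group of that type with a member outside $K$. Call the $2r+3$ members of this group in $K$ the \emph{reserves} of the type. Let $S'=S^c$, where $c(g)$ is a reserve of the type of $g$. By Lemma~\ref{lem:copy}, $S'$ is admissible and $\val{S'}$ agrees with $\val{S}$ on $X_K$. Since $x\in X_K$, it only remains to show that there is no certificate against $S'$.

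Suppose there is one, and choose a certificate $(T,W)$ with $|W\setminus K|$ minimum.

\medskip\noindent\emph{Step 1: $W\not\subseteq K$.} Otherwise $K$ supports $T$. For $g\notin K$ choose $c'(g)\in K$ in the group of $g$. Then $S^{c'}=S$. Apply Lemma~\ref{lem:copy} to both $S$ and $T$. On $X_K$, the set $\val{T}$ properly contains $\val{S'}$, and hence $\val{S}$. The containment is copied to every gadget outside $K$. So $T^{c'}$ improves $S$, a contradiction.

\medskip\noindent\emph{Step 2: preparing an exchange.} Take $g\in W\setminus K$. By symmetry we may assume that $g$ is left. Since $|W|\leq r+2$ and $|T\cap L|\leq r$, there is a reserve $h\notin W$ of the type of $g$ with $L(h)\cap T=\emptyset$. Our aim is a certificate whose set of gadgets is $W^*=(W\setminus\{g\})\cup\{h\}$. This will contradict the choice of $(T,W)$.

Neither $g$ nor $h$ is special, so $S'$ avoids $L(g)\cup L(h)$. If $\sigma=\PRF$ and $T$ contains a full column of $L(g)$, remove one of its members by Lemma~\ref{lem:redundant}. The pair $(T,W)$ is still a certificate, as the other members of the column lie in $T\setminus S'$. So for $\sigma=\PRF$ we may assume that $T$ contains no full column of $L(g)$.

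For $0\leq t\leq r$, let $\rho_t$ be the following involution of $X$. It exchanges each argument of $g$ with its counterpart in $h$, and each argument of $L(g)$ in the layers $1,\dots,t$ with its counterpart in $L(h)$. It fixes everything else. We have
\begin{equation}\label{eq:invariant}
\rho_t(\val{S'})=\val{S'}.
\end{equation}
Indeed, $g$ and $h$ have the same state in $S'$. Counterparts in $L(g)$ and $L(h)$ lie outside $S'$, and they have the same attackers in $B$ and in $S'\cap L$.

\medskip\noindent\emph{Step 3: the exchange.} We construct an admissible set $T^*$ such that, for some $t$,
\begin{equation}\label{eq:gain}
\rho_t(\val{T})\subseteq\val{T^*}.
\end{equation}

First suppose that $g$ does not attack $T\cap L$. Put $t=0$, $T_0=T$ and $T^*=\rho_0(T_0)$. The map $\rho_0$ preserves attacks and non-attacks, except for the attacks from $g\cup h$ to $L$. These start at ports and end outside $T\cap L=T^*\cap L$. So they touch neither $T$ nor $T^*$. Hence $T^*$ is admissible and \eqref{eq:gain} holds.

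Now suppose that $g$ attacks $(1,j)\in T$. Let $j^*$ be the counterpart of column $j$ in $L(h)$. If $T$ misses a layer, let $t$ be the first such layer and put $T_0=T$. Otherwise $T$ contains the full column $j$, so $\sigma=\SEM$. We then obtain $T_0$ by removing a member $(t,j)$ with $2\leq t\leq r-1$, as in Lemma~\ref{lem:redundant}. In both cases $t\geq2$, and $T_0$ is admissible, contains $(t-1,j)$, misses layer $t$, and satisfies $\att(T_0)=\att(T)$. Put $T^*=\rho_t(T_0)$.

The map $\rho_t$ preserves attacks and non-attacks, except between layers $t$ and $t+1$ if $t<r$, and from right ports to layer $t$ if $t=r$. As $T^*$ misses layer $t$, it is conflict-free.

The only attacks by $T_0$ that might be lost go from a member $(t+1,j')$ to layer $t$. If such a member exists, then $j'\neq j^*$, because $T$ avoids $L(h)$. In that case $T^*$ contains $(t-1,j^*)$ and $(t+1,j')$, and these two together attack \emph{all} of layer $t$. Hence
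\[
\rho_t(\att(T_0))\subseteq\att(T^*).
\]
An attack on $T^*$ either goes from layer $t$ to layer $t+1$ and is mutual, or is the image of an attack on $T_0$. So $T^*$ is admissible. If $T_0=T$, then \eqref{eq:gain} follows at once. Otherwise $T^+=T_0^+\cup\{(t,j)\}$ and $(t+1,j)\in T_0$. Then $T^*$ attacks all of layer $t$, and \eqref{eq:gain} holds again.

\medskip\noindent\emph{Step 4: the new certificate.} We have $\rho_t(X_W)=X_{W^*}$. By \eqref{eq:invariant} and \eqref{eq:gain}, $T^*$ improves $S'$ and $\val{T^*}\setminus\val{S'}$ meets $X_{W^*}$. A gadget attacking $T^*\cap L$ is either $h$, or a gadget other than $g$ that attacks $T\cap L$. Finally, $W$ supports $T_0$, and $\rho_t$ preserves attacks and non-attacks on $B$. So $W^*$ supports $T^*$, and $(T^*,W^*)$ is the desired certificate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:hierarchy}]
By Lemmas~\ref{lem:recognize} and~\ref{lem:hard}, only tractability remains. We find $B$ and a layout of $F-B$ by exhaustive search and Lemma~\ref{lem:recognize}.

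A set $S'$ as in Lemma~\ref{lem:normal} is described by a subset of $B$, at most $r$ arguments of $L$, at most $\kappa$ gadgets with their states, and one state per type. So there are polynomially many candidates. If some $\sigma$-extension contains (omits) $x$, then some candidate is a $\sigma$-extension that contains (omits) $x$.

It remains to decide whether there is a certificate $(T,W)$ against an admissible candidate $S'$. We try all of the polynomially many choices of $W$ and $T\cap X_W$. Such a choice determines both $T$ and $\att(T)$ on $X_W$, so all requirements inside $X_W$ can be checked, as can the requirement that only gadgets of $W$ attack $T\cap L$. For each gadget $g\notin W$ we then need a state such that
\begin{itemize}
\item it attacks no argument of $B$ that is not attacked already;
\item within $g\cup B$, the set $T$ is conflict-free and all its attackers lie in $\att(T)$;
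\item $\val{S'}\cap g\subseteq\val{T}$.
\end{itemize}
These conditions are independent for different gadgets, and each gadget has at most $2^6$ states.
\end{proof}

\section{Tightness Results}

We return to the first level and show that the constants in Theorem~\ref{the:collapse} cannot be lowered unless $\PT=\NP$.

\begin{THE}\label{the:tight}
(1)~There is a fragment $\QQQ$ from which $\CA_\ADM$ is tractable at distance~$1$ and $\NP$-hard at distance~$2$.
(2)~There is a fragment $\DDD$ from which $\SA_\STB$ is tractable at distance~$1$ and $\coNP$-hard at distance~$2$, while $\CA_\STB$ is tractable at distance~$0$ and $\NP$-hard at distance~$1$.
\end{THE}

\begin{proof}[Proof of (1)]
Let $Q$ consist of three 2-cycles $\{p_i,\bar p_i\}$ and arguments $q_1,q_2,q_3$. The attackers of $q_1$ are $p_1,p_2$, the attacker of $q_2$ is $q_1$, and the attackers of $q_3$ are $q_1,q_2,p_3$. The \emph{ancestors} of an argument $y$ are the arguments with a directed path to $y$, including $y$. Let $\QQQ$ consist of the AFs in which the ancestors of each argument induce a copy of an induced subframework of $Q$. This is a fragment.

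Let $H\in\QQQ$. Its only cycles are disjoint 2-cycles that are not attacked from outside. So its stable extensions $S$ correspond to truth assignments, with one variable per 2-cycle. By induction along the acyclic part, every admissible set lies in a stable extension.

For each $y$, the condition $y\notin S$ can be written as a 2-CNF formula. This is clear if there are at most two 2-cycles among the ancestors of $y$. Otherwise $y$ plays the role of $q_3$, and $q_1$ is present. If $q_2$ is also present, the condition always holds, because $S$ contains $q_1$ or $q_2$. If $q_2$ is absent, the condition is $(p_3\vee\neg p_1)\wedge(p_3\vee\neg p_2)$. Some admissible set attacks all of $Z$ exactly if some stable extension avoids $Z$. Hence the problem in Corollary~\ref{cor:criterion}(1) is polynomial on $\QQQ$ when $U=\emptyset$.

Now let $F-b\in\QQQ$, and suppose that an admissible set $S$ contains $x$. If $b\in S^+$, then $S$ fits a set $I\ni x$ with $|I|\leq2$ and $b\in I^+$. For such sets the extendability test has $U=\emptyset$, so it is polynomial. If $b\notin S^+$, then $b$ does not attack $S$. The members of $S$ that are ancestors of $x$ in $F-b$ then form an admissible set of $F$. There are at most nine ancestors, so exhaustive search finds such a set.

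For hardness, take a 3-CNF formula with three distinct variables in each clause. Use one 2-cycle of literals per variable. For each clause add fresh arguments $q_1,q_2,q_3$, with its literals in the roles of $p_1,p_2,p_3$. This AF lies in $\QQQ$. Add an argument $a$ attacked by every $q_3$, and a self-attacking argument that attacks every $q_1$.

Now no admissible set contains a $q_1$. One that contains $a$ must therefore contain $p_3$ or $q_2$ for each clause, and defending $q_2$ requires $p_1$ or $p_2$. So the formula is satisfiable. Conversely, given a satisfying assignment, take the true literals, the arguments $q_2$ that they defend, and $a$. This set is admissible.
\end{proof}

An \emph{independent transversal} of a graph with vertex partition $V_1,\dots,V_m$ is an independent set that meets every part. Deciding whether one exists is NP-complete.

\begin{proof}[Proof of (2)]
Call an AF \emph{monotone} if its arguments can be partitioned into $P,N,C$ so that its attacks consist of disjoint 2-cycles between $P$ and $N$, and arbitrary attacks from $P$ to $C$. Its stable extensions $S$ correspond to truth assignments to the 2-cycles, where true means that the argument in $P$ is chosen. Apart from constant cases, the condition $y\in S$ is a conjunction of literals, and $y\notin S$ is a single literal or a positive clause.

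Let $\DDD$ consist of the AFs $G$ without self-attacks that have a set $D$ of arguments with the following properties: $G-D$ is monotone, and each $d\in D$ attacks all other arguments and has at most two attackers outside $D$. This class is hereditary. An argument outside $D$ that attacks all others has at most one attacker outside $D$, and can be moved into $D$. So we may take $D$ to be the set of all arguments that attack all others. Monotone AFs are easy to recognize, and hence $\DDD$ is a fragment.

The stable extensions of $G$ are the sets $\{d\}$ with $d\in D$, and the stable extensions of $G-D$ that attack all of $D$. Attacking $d$ is a disjunction of at most two conjunctions of literals, and hence a 2-CNF condition. So we can decide in polynomial time whether a stable extension of $G$ contains given arguments. In particular, $\CA_\STB$ is tractable on $\DDD$.

Let $G=F-b\in\DDD$. We look for a stable extension $S$ of $F$ that omits $x$. Those with $b\notin S$ are the stable extensions of $G$ that attack $b$ and $x$. We find them by trying all pairs of attackers.

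For those with $b\in S$, we may assume that $b\neq x$ and that $b$ does not attack itself. If some $d\in D\setminus\{x\}$ is not attacked by $b$, then $\{d\}$ or $\{b,d\}$ is stable, and we are done. Otherwise the desired sets are the sets $\{b\}\cup R$ that attack $x$, where $R$ is a stable extension of the monotone AF $G-(D\cup\att(\{b\}))$ and contains no attacker of $b$. Once an attacker of $x$ is chosen, these conditions consist of unit clauses and positive clauses. They can be decided in polynomial time.

For hardness, take a graph with parts $V_1,\dots,V_m$. Use a 2-cycle $\{v,\bar v\}$ with $v\in P$ for each vertex, and an argument $c_i\in C$ attacked by all of $V_i$ for each part. For each edge $vw$, put into $D$ an argument attacked by $\bar v$ and $\bar w$. To this member of $\DDD$, add an argument $a$ attacked by all of $C\cup D$. A stable extension containing $a$ must attack all of $C\cup D$ from the 2-cycles. It therefore exists if and only if the graph has an independent transversal. For $\SA_\STB$, add and query a second new argument attacked only by $a$.
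\end{proof}

\begin{COR}
If $\PT\neq\NP$, then Table~\ref{tab:main} lists exactly the thresholds of classes of AFs, and every listed value is attained by a fragment.
\end{COR}
\begin{proof}
The problems $\SA_\ADM$ and $\SA_\COM$ are always tractable, and Theorem~\ref{the:collapse} excludes the other unlisted values. The finite values are obtained from Theorems~\ref{the:hierarchy} and~\ref{the:tight} by shifting. The acyclic AFs have threshold $\infty$ for all ten problems \citep[Theorem~1]{OS11}.
\end{proof}

\section{Comparison with Fixed-Parameter Tractability}

For the acyclic AFs, \citet{OS11} obtain running times of the form $f(k)\,n^{O(1)}$. Our last two propositions show that Theorem~\ref{the:collapse} is unlikely to hold in this stronger form, and that for stable semantics it does hold if we can count and the backdoor is given.

We use that the independent transversal problem is W[1]-hard in the number $m$ of parts. Under the Exponential Time Hypothesis (ETH), it has no $f(m)\,n^{o(m)}$ algorithm for any computable $f$ \citep{Cygan15}.

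\begin{PRO}\label{pro:w1}
There is a fragment $\TTT$ with threshold $\infty$ for $\CA_\ADM$, $\CA_\STB$ and $\SA_\STB$ such that $\CA_\ADM$, $\CA_\STB$ and the complement of $\SA_\STB$ are $\mathrm{W}[1]$-hard in the size $k$ of a given $\TTT$-backdoor. Under ETH, none of them can be solved in time $f(k)\,n^{o(k)}$ for a computable $f$.
\end{PRO}
\begin{proof}
A \emph{sink} is an argument that attacks nothing. Let $\TTT$ be the fragment of AFs without self-attacks in which every argument has at most two attackers, and every attack is mutual or ends at a sink.

Every conflict-free set of non-sinks is admissible. It also lies in a stable extension: extend it to a maximal conflict-free set of non-sinks, and add the sinks that this set does not attack. So both problems in Corollary~\ref{cor:criterion} ask for a conflict-free set of non-sinks that attacks all of $Z$ and, in the first case, avoids $U$. This is an instance of 2-SAT.

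Given a graph with parts $V_1,\dots,V_m$, use a 2-cycle $\{v,\bar v\}$ for each vertex, a sink attacked by $\bar v$ and $\bar w$ for each edge $vw$, and an isolated argument $z$. This AF lies in $\TTT$. Add a backdoor $\{o_1,\dots,o_m,a\}$, where $o_i$ is attacked by all of $V_i$, and $a$ is attacked by all $o_i$ and all edge arguments. Let $a$ attack $z$.

The vertices in an admissible set containing $a$ form an independent transversal. Conversely, an independent transversal $J$ gives the stable extension $J\cup\{\bar v\mid v\notin J\}\cup\{a\}$. Finally, a stable extension omits $z$ exactly if it contains $a$.
\end{proof}

\begin{PRO}
Let $\CCC$ be any class such that stable extensions can be counted in polynomial time on AFs with $\dist_\CCC(F)\leq1$. Given a $\CCC$-backdoor of size $k$, we can count stable extensions and solve $\CA_\STB$ and $\SA_\STB$ in time $3^k n^{O(1)}$.
\end{PRO}
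\begin{proof}
Let $B$ be the backdoor and $Y=X\setminus B$. For a conflict-free set $I$ and $J\subseteq B\setminus I^+$, let $N(I,J)$ be the number of conflict-free sets $S$ with $S\cap B\subseteq I\subseteq S$ and $Y\subseteq S^+$ that do not attack $J$. By inclusion and exclusion, the number of stable extensions $S$ with $S\cap B\subseteq I\subseteq S$ is $\sum_J(-1)^{|J|}N(I,J)$.

In $F_I-u$, let every argument of $Y$ that attacks $J$ in $F$ also attack $a$. The map of Lemma~\ref{lem:merge} takes the sets counted by $N(I,J)$ bijectively to the stable extensions of this AF that contain $a$. Making $a$ attack itself removes exactly these extensions. So $N(I,J)$ is the difference of two counts at distance~1.

Summing over all conflict-free $I\subseteq B$ counts all stable extensions. Summing over those with $x\in I\subseteq B\cup\{x\}$ counts the ones containing $x$. Each sum involves at most $3^k$ pairs $(I,J)$.
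\end{proof}

\section{Conclusion}

Assuming $\PT\neq\NP$, we have determined the distances at which a class of argumentation frameworks can first become intractable under five standard semantics. For the first-level problems, the all-or-nothing pattern seen in the known fragments is almost a law: a class that tolerates two extra arguments tolerates every fixed number. A search for new augmentable fragments can therefore concentrate on the two problems of Corollary~\ref{cor:criterion}. For skeptical preferred and for semi-stable acceptance, no test at a fixed distance is sufficient.

The fragments $\KKK_r$ are dense and were designed for the purpose. We do not know whether the finite second-level thresholds are bounded for classes that are also closed under deleting attacks. It would also be interesting to determine the thresholds for the stage and ideal semantics.

\end{document}
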